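# Optimal Commutator-Graph Stability Bounds for Periodic Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodically switched linear system with a contracting average is stable when the period is short enough. Mallik and Chopra certified such periods from the averaged decay rate, the mode norms and the pairwise commutator norms. We prove a stronger certificate under the same hypothesis. Its leading term replaces the total weight of the commutator graph by the value of a maximum circulation, so only cycles of the graph contribute. When that value is zero, as it is for every forest, the certified period is of order $\sqrt\eta$ instead of $\eta$ for small decay rates $\eta$. Matching unstable systems show that the circulation coefficient is optimal. They also determine the longest period these data can guarantee, up to a factor depending only on the number of modes. Finally, we find the exact leading constant when only the matrix measures of the modes are bounded.

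## I. Introduction

Consider the switched linear system
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,$$
in which modes $1,\dots,m$, with $m\ge2$, are used cyclically for times $\alpha_1\tau,\dots,\alpha_m\tau$. The duty vector $\alpha$ lies in a compact subset $\mathcal A$ of the unit simplex. Put
$$B_i=\alpha_iA_i,\qquad S=\sum_iB_i,\qquad \Phi=e^{\tau B_m}\cdots e^{\tau B_1},\qquad \Psi=e^{\tau S}.$$
Throughout, we assume that there are $\eta>0$ and a continuous metric $P=P(\alpha)\succ0$ such that
$$S^\top P+PS\preceq-2\eta P,\qquad \alpha\in\mathcal A. \tag{1}$$
In the operator norm induced by $P$, set
$$M=\sum_i\|B_i\|,\qquad K_{ik}=\|[B_k,B_i]\|,\qquad K=\sum_{i<k}K_{ik}.$$
We ask which periods these numbers guarantee to be stable.

Quantitative averaging for switched systems goes back to Ezzine and Haddad [2]. Porfiri, Roberson and Stilwell [3] used exponential splitting to obtain bounds involving commutators and matrix measures. The closest result is the $m$-mode contraction theorem of Mallik and Chopra [1]. It gives exponential stability, uniformly over $\mathcal A$, if $\sup_\alpha\kappa<1$, where
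$$\kappa=e^{-\eta\tau}+\tau^2e^{\tau M}\sum_{i<k}g(\tau\|B_k\|)K_{ik},\qquad g(z)=\frac{e^{2z}-1-2z}{4z^2}\ge\frac12 . \tag{2}$$
With the matrix measure $\mu$ and $\nu=\max\{0,\sum_i\mu(B_i)\}$, the classical splitting estimate gives the alternative
$$\kappa_\mu=e^{-\eta\tau}+\tfrac12\tau^2Ke^{\tau\nu}. \tag{3}$$
Neither bound certifies a period beyond $2\eta/K$. Floquet tests [4] and LMI-based averaging [5] use the full matrices, and so address a different question.

The same products are studied as Trotter formulas. See [6] for the commutator theory, [7] for recent unitary bounds, and [8] for the effect of ordering. For two terms, the product is conjugate to Strang's formula. Layden [9] exploited this and remarked that the technique does not obviously extend to more terms. Related spectral cancellations appear in [10]. Removing error terms by conjugation is known as processing [11]. Exchanging adjacent factors at the cost of commutators is used for switched systems in [13], [14].

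Here we combine these two devices by giving each mode its own time delay. Optimizing the delays leads to flow problems on the commutator graph, whose values turn out to be the optimal constants. The contributions are as follows.

- Theorem 7 gives a duty-uniform certificate that is never worse than (2) or (3). The coefficient $K/2$ is replaced by a circulation value $\mathcal C\le(\frac12-\frac1m)K$. For three modes, $\mathcal C=\frac12\min\{K_{12},K_{13},K_{23}\}$.
- Theorem 9 shows that, for $\eta\le M/6$, the longest period guaranteed by the data is
$$\min\Big\{\frac\eta{\mathcal C},\ \frac1M\log\Big(1+\sqrt{\eta M/K}\Big)\Big\}$$
up to factors depending only on $m$. Our certificate attains this order.
- Theorem 11 shows that $\mathcal C$ cannot be decreased, and identifies the exact constant when the mode norms are unrestricted. Theorem 3 gives sharp asymptotics for two modes.

## II. Two-Mode Thresholds

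Fix $\alpha$ and let $\mu(X)=\max\{x^\top PXx: x^\top Px=1\}$. This function is sublinear, $|\mu(X)|\le\|X\|$, and $\|e^{tX}\|\le e^{t\mu(X)}$ for $t\ge0$. Condition (1) says that $\mu(S)\le-\eta$, and hence $\eta\le M$. We write $\rho$ for the spectral radius, $\mathbb I$ for the identity, and $\mathbf 1=(1,\dots,1)$.

Given numbers $\eta$, $M$ and $\mathbf K=(K_{ik})$, consider all real systems, of any dimension, with
$$\mu(S)\le-\eta,\qquad \sum_i\|B_i\|\le M,\qquad \|[B_k,B_i]\|\le K_{ik}.$$
Let $\tau_{\rm opt}(\eta,M,\mathbf K)$ be the infimum of the periods $\tau>0$ at which one of them has $\rho(\Phi)\ge1$. Define $\tau^\mu_{\rm opt}(\eta,\nu,\mathbf K)$ in the same way, with $\sum_i\mu(B_i)\le\nu$ replacing the middle condition. No period threshold computed from the respective data can exceed these values.

### A. Growth within one period

The first lemma holds for every $m$. Define
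$$\gamma=\min_{s_1+\dots+s_m=0}\ \max_I\ \mu\Big(\sum_{i\in I}(B_i+s_i\mathbb I)\Big),$$
where $I$ runs over the cyclic intervals of modes, including the empty and full ones. Then
$$0\le\gamma\le\min\{\nu,(M-\eta)/2\}. \tag{4}$$
For the first upper bound, choose $s$ to equalize the numbers $\mu(B_i)+s_i$. For the second, take $s=0$ and average the two bounds $\sum_{i\in I}\|B_i\|$ and $-\eta+\sum_{i\notin I}\|B_i\|$.

When $m=2$, equalizing gives $\gamma\le\nu/2$. Since $\mu(B_1)\le\|B_2\|-\eta$ and $\mu(B_2)\le\|B_1\|-\eta$, we then have $\gamma\le\max\{0,M/2-\eta\}$.

**Lemma 1 (Window bound).** *If*
$$\kappa_0:=e^{-\eta\tau}+\tfrac12\tau^2Ke^{\tau\gamma}<1,$$
*then $\|\Phi^N\|\le e^{\tau M}\kappa_0^N$ for all $N\ge0$.*

*Proof.* Take a minimizing $s$, and let $G(r)=\tau(B_i+s_i\mathbb I)$ for $r\in[i-1,i)+m\mathbb Z$. The propagator $U$ of $\dot y=Gy$ satisfies $U(Nm,0)=\Phi^N$.

For $q\le r\le q+m$, put $Z(r,q)=\int_q^rG$. The integer grid cuts this strip into squares and triangles with integer vertices, and $Z$ is affine on each. Convexity of $\mu$ therefore gives $\mu(Z)\le\tau\gamma$. The derivative formula for the exponential yields
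$$E(r,q):=G(r)e^Z-\partial_re^Z=\int_0^1(1-v)\,e^{vZ}[G(r),Z]e^{(1-v)Z}\,dv .$$
Each mode occupies unit time in $[q,q+m]$, so
$$\int_q^{q+m}\|E(r,q)\|\,dr\le\epsilon:=\tfrac12\tau^2Ke^{\tau\gamma}.$$
Differentiating $U(t,r)e^{Z(r,q)}$ in $r$ gives, for $q\le q'\le q+m$,
$$U(t,q)=U(t,q')e^{Z(q',q)}+\int_q^{q'}U(t,r)E(r,q)\,dr .$$

Let $t=Nm$, and let $w_j$ be the maximum of $\|U(t,q)\|$ over $t-(j+1)m\le q\le t-jm$. The choice $q'=t$ gives $w_0\le e^{\tau\gamma}+\epsilon w_0$. Since $1-\epsilon>e^{-\eta\tau}$, we obtain $w_0\le e^{\tau(\gamma+\eta)}\le e^{\tau M}$.

For $j\ge1$, take $q'=q+m$, so that $Z(q',q)=\tau S$. Then $w_j\le\kappa_0\max\{w_j,w_{j-1}\}$, which forces $w_j\le\kappa_0w_{j-1}$. Finally, $\|\Phi^N\|\le w_N$. ∎

### B. An extremal pair

**Lemma 2 (Planar pair).** *Let $r>\epsilon>0$, $a=\sqrt{r^2-\epsilon^2}$, $s=\epsilon+\eta/2$, and*
$$B_{1,2}=\begin{pmatrix}\pm a&\epsilon\\ \epsilon&\mp a\end{pmatrix}-s\mathbb I .$$
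*In the Euclidean metric, $\mu(S)=-\eta$, $\|B_1\|+\|B_2\|=2(r+s)$ and $\|[B_2,B_1]\|=4a\epsilon$. Moreover, $\rho(\Phi)\ge1$ if and only if*
$$\frac\epsilon r\sinh(\tau r)\ge\sinh(\tau s). \tag{5}$$

*Proof.* The first three identities follow by direct computation. The traceless part of each $B_i$ has square $r^2\mathbb I$. Hence $e^{2\tau s}\Phi$ has determinant one and half-trace $1+2(\epsilon/r)^2\sinh^2(\tau r)$. Its eigenvalues are therefore $e^{\pm2\beta}$, where $\sinh\beta=(\epsilon/r)\sinh(\tau r)$. ∎

**Theorem 3 (2-mode thresholds).** *Let $m=2$.*

*(a) For fixed $0<\eta<M/2$,*
$$\lim_{K\to0}\frac{\tau_{\rm opt}}{\log(1/K)}=\frac2{M-2\eta}.$$

*(b) For fixed $0<K<M^2/2$, as $\eta\to0$,*
$$1-o(1)\le\frac{MK}{24\eta}\,\tau_{\rm opt}^2\le\frac{1+o(1)}{1-2K/M^2}.$$

*Proof.* For the upper bounds, use Lemma 2 with $\epsilon=K/(2M)$ and $r=M/2-s$. This pair is admissible near either limit.

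In (a), $r\to(M-\eta)/2$ and $s\to\eta/2$. Thus (5) eventually holds at $\tau=\lambda\log(1/K)$ whenever $\lambda(M/2-\eta)>1$.

In (b), $a^2\to M^2/4-K/2$. For $\tau=O(\sqrt\eta)$, the left side of (5) minus the right side is
$$\tau\big(\epsilon a^2\tau^2/6-\eta/2+O(\eta^2)\big),$$
which gives the upper bound.

For the lower bound in (a), the inequality $1-e^{-y}\ge y/(1+y)$ shows that $\kappa_0<1$ when
$$K\tau(1+\eta\tau)e^{\tau\gamma}<2\eta. \tag{6}$$
If $\lambda(M/2-\eta)<1$ and $K$ is small, this holds for all $\tau\le\lambda\log(1/K)$.

For the lower bound in (b), we use the processing identity behind the Takahashi–Imada method [11], [12]. Exchanging the modes preserves $\rho(\Phi)$, so assume $\|B_1\|\le M/2$. Put $D=[B_2,B_1]$. The symmetric Baker–Campbell–Hausdorff formula gives
$$\log\big(e^{\tau B_1/2}e^{\tau B_2}e^{\tau B_1/2}\big)=\tau S+\frac{\tau^3}{12}[S,D]-\frac{\tau^3}{24}[B_1,D]+O(\tau^5M^5),$$
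with an absolute implied constant for small $\tau M$. Conjugation by $e^{\tau^2D/12}$ removes the term $[S,D]$. Since $\|[B_1,D]\|\le MK$,
$$\log\rho(\Phi)\le-\eta\tau+\tau^3MK/24+O(\tau^5M^5).$$
The lower bound follows. ∎

For general $m$, (4) and (6) give $\tau_{\rm opt}\ge(2-o(1))\log(1/K)/(M-\eta)$ as $K\to0$. The upper bound in (a) persists, by placing the pair on two modes with the largest $K_{ik}$ and setting the others to zero. In comparison, (2) certifies at most $(1+o(1))\log(1/K)/M$.

## III. $m$-Mode Generalization

The commutator graph [1] has the modes as vertices and an edge of weight $K_{ik}$ whenever $K_{ik}>0$. For delays $c\in\mathbb R^m$, define
$$C(c)=\sum_{i<k}K_{ik}\big|\tfrac12-(c_k-c_i)\big|,\qquad H(c)=\sum_{i<k}K_{ik}\,h(c_k-c_i),$$
where $h(d)=\int_0^1|u-d|\,du$. With $z=\frac12-d$, we have $h(d)=z^2+\frac14$ for $|z|\le\frac12$ and $h(d)=|z|$ otherwise. In particular, $H(c)\le C(c)+K/4$. Set
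$$\mathcal C=\inf_cC(c),\qquad \mathcal H=\inf_cH(c),\qquad \mathcal D=\big\{c\in[0,\tfrac{m-1}2]^m:\ \min_ic_i=0\big\}.$$
A *feasible circulation* is an antisymmetric matrix $f$ with $\sum_kf_{ik}=0$ for all $i$ and $|f_{ik}|\le K_{ik}$.

**Lemma 4 (Delays and circulations).** *Both infima are attained in $\mathcal D$, and*
$$\mathcal C=\max_f\ \frac12\sum_{i<k}f_{ik},\qquad \mathcal H=\max_f\sum_{i<k}\Big(\frac{f_{ik}}2+\frac{K_{ik}^2-f_{ik}^2}{4K_{ik}}\Big).$$
*The maxima run over feasible circulations, and terms with $K_{ik}=0$ are omitted.*

*Proof.* Both objectives are invariant under adding a constant to $c$. Each summand is a nondecreasing function of $|\frac12-c_k+c_i|$. If two consecutive sorted entries of $c$ differ by more than $\frac12$, shrinking that gap to $\frac12$ increases none of these quantities. We may therefore restrict to the compact set $\mathcal D$.

For $z=\frac12-d$,
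$$K_{ik}|z|=\max_{|\phi|\le K_{ik}}\phi z,\qquad K_{ik}h(d)=\max_{|\phi|\le K_{ik}}\Big(\phi z+\frac{K_{ik}^2-\phi^2}{4K_{ik}}\Big).$$
The resulting objectives are affine in $c$ and concave in $f$, which ranges over a compact box. By the minimax theorem, the infimum and maximum may be exchanged. The delays enter only through $\sum_ic_i\sum_kf_{ik}$, so the infimum over $c\in\mathbb R^m$ is finite exactly when $f$ is a circulation. ∎

**Remark 5 (Cycles and cyclic order).** The choice $c_i=i/m$ gives
$$\mathcal C\le\big(\tfrac12-\tfrac1m\big)K,\qquad \mathcal H\le\Big(\tfrac14+\big(\tfrac12-\tfrac1m\big)^2\Big)K .$$
Both are below $K/2$ when $K>0$. For $m=3$, every circulation runs around the triangle, so $\mathcal C=\frac12\min\{K_{12},K_{13},K_{23}\}$.

In general, $\mathcal C=0$ exactly when the equations $c_k-c_i=\frac12$, one for each edge $i<k$, have a solution. Equivalently, the mode index rises as often as it falls around every cycle. This is Young's consistent ordering condition from the theory of relaxation methods [15]. A forest satisfies it in every order.

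For vectors $0\le a\le c$, let $T(a,c)$ be the total propagator of
$$\dot y=\tau\sum_i 1_{[a_i,c_i)}(t)\,B_iy,\qquad t\ge0 .$$
Write $M_c=\sum_i(1+2c_i)\|B_i\|$.

**Lemma 6 (Delayed splitting bound).** *For $0\le a\le c$,*
$$\|\Phi\,T(a,c)-T(a,c+\mathbf 1)\|\le\tau^2H(c)\exp\Big(\tau\sum_j(1+c_j-a_j)\mu(B_j)\Big). \tag{7}$$
*Moreover, for $T=T(0,c)$,*
$$\Big\|T^{-1}\Phi T-\Psi-\tau^2\sum_{i<k}\big(\tfrac12-c_k+c_i\big)[B_k,B_i]\Big\|\le\tau^2H(c)\big(e^{\tau M_c}-1\big). \tag{8}$$

*Proof.* By continuity, assume that $a$ and $c$ are rational. Let $p\to\infty$ through common denominators. To each label $(i,x)$ with $x\in p^{-1}\mathbb Z\cap[a_i-c_i,1)$, attach the factor $e^{\tau B_i/p}$. We apply these factors in two orders.

1. The labels are ordered by increasing $x+c_i$, with ties broken by $i$.
2. The labels with $x<0$ come first, arranged as in order 1. The remaining labels follow, ordered by $i$ and then by $x$.

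By the Lie product formula, the two products converge to $T(a,c+\mathbf 1)$ and $\Phi T(a,c)$, respectively.

Pass from order 1 to order 2 by adjacent exchanges, exchanging each reversed pair once and no other pair. We have
$$e^Xe^Y-e^Ye^X=\int_0^1\!\!\int_0^1e^{uX}e^{vY}[X,Y]e^{(1-v)Y}e^{(1-u)X}\,du\,dv .$$
Hence an exchange of modes $i<k$ changes the product by $\pm\tau^2p^{-2}$ times an average of matrices $U[B_k,B_i]V$. Here $U$ and $V$ are products of factors $e^{t\tau B_j}$ with $t\ge0$, and the times $t$ belonging to mode $j$ sum to $1+c_j-a_j$. Thus $\|U\|\|V\|$ is at most the exponential in (7).

It remains to count the exchanges. Labels of the same mode are never reversed. For $i<k$ and $d=c_k-c_i$, the labels $(i,x)$ and $(k,y)$ are reversed in exactly two cases:

- $y\ge0$ and $x>y+d$, which carries the sign $+$;
- $y<0\le x$ and $y\ge x-d$, which carries the sign $-$.

After division by $p^2$, the counts converge to the areas of these regions. The areas are at most
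$$\int_0^1(u-d)_+\,du\qquad\text{and}\qquad\int_0^1(d-u)_+\,du,$$
respectively. These integrals have sum $h(d)$, which proves (7).

Now let $a=0$. In both regions the constraints $x\ge-c_i$ and $y\ge-c_k$ hold automatically, because $c\ge0$. The areas then equal the two integrals, whose difference is $\frac12-d$. Expanding all exponentials in power series gives
$$\|T^{-1}U[B_k,B_i]V-[B_k,B_i]\|\le K_{ik}\big(e^{\tau M_c}-1\big).$$
Since $T(0,c+\mathbf 1)=T\Psi$, summing over the exchanges and passing to the limit proves (8). ∎

For $c\in\mathcal D$, put $L=\max_ic_i$ and define
$$\kappa_1(c)=e^{-\eta\tau}+\tau^2C(c)+\tau^2H(c)\big(e^{\tau M_c}-1\big),$$
$$\kappa_2(c)=e^{-\eta\tau}\Big(1+\tau^2H(c)\,e^{\tau(1+L)(\nu+\eta)}\Big),$$
$$\hat\kappa(\tau,\alpha)=\min\Big\{\kappa_0,\ \min_{c\in\mathcal D}\kappa_1(c),\ \min_{c\in\mathcal D}\kappa_2(c)\Big\}.$$

**Theorem 7 ($m$-mode contraction).** *Assume (1). Then $\hat\kappa\le\min\{\kappa,\kappa_\mu\}$, and $\hat\kappa<\kappa$ whenever $\tau K>0$. If*
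$$\hat\kappa^*(\tau):=\sup_{\alpha\in\mathcal A}\hat\kappa(\tau,\alpha)<1,$$
*the switched system is exponentially stable, uniformly over $\mathcal A$. For $N\ge0$ and $0\le s<\tau$,*
$$\|x(N\tau+s)\|_{P(\alpha)}\le e^{m\tau M(\alpha)}\,\hat\kappa^*(\tau)^N\,\|x(0)\|_{P(\alpha)}. \tag{9}$$

*Proof.* Since $C(0)=H(0)=K/2$, we have
$$\kappa_1(0)=e^{-\eta\tau}+\tfrac12\tau^2Ke^{\tau M},\qquad \kappa_2(0)=\kappa_\mu.$$
The comparisons follow because $g(z)>\frac12$ for $z>0$.

Propagation over part of a period has norm at most $e^{\tau M}$. For (9), it therefore suffices to prove
$$\|\Phi^N\|\le e^{(m-1)\tau M}\kappa_j^N$$
whenever $\kappa_j<1$, for $j=0,1,2$. Lemma 1 covers $\kappa_0$.

For $\kappa_1$, (8) gives $\|T^{-1}\Phi T\|\le\kappa_1(c)$, and $\|T\|\|T^{-1}\|\le e^{2L\tau M}\le e^{(m-1)\tau M}$.

For $\kappa_2$, we avoid $T^{-1}$, which the measures $\mu(B_i)$ do not control. Let $\omega=\nu+\eta$ and $V_j=T(c,c+j\mathbf 1)$, so that $V_0=\mathbb I$. In $V_j$, every mode acts for time $j$, and all modes act simultaneously for time $\ell=(j-L)_+$. Use $\mu(S)\le-\eta$ on that part and subadditivity of $\mu$ elsewhere. This gives
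$$\|V_j\|\le e^{\tau((j-\ell)\nu-\ell\eta)}\le e^{\tau L\omega}e^{-\eta\tau j}.$$

The flows defining $V_j$ and $V_{j+1}$ have the same propagator $W_j$ on $[0,j]$. With $a_i=(c_i-j)_+$,
$$V_j=T(a,c)W_j,\qquad V_{j+1}=T(a,c+\mathbf 1)W_j .$$
In $W_j$, mode $i$ acts for time $(j-c_i)_+=j-(c_i-a_i)$, and all modes act simultaneously for time $\ell$. Estimating $W_j$ in the same way and applying (7), we get
$$\|\Phi V_j-V_{j+1}\|\le\tau^2H(c)\,e^{\tau((j+1-\ell)\nu-\ell\eta)}\le\epsilon\,e^{-\eta\tau(j+1)},$$
where $\epsilon=\tau^2H(c)e^{\tau(1+L)\omega}$. Now
$$\Phi^N=V_N+\sum_{j=0}^{N-1}\Phi^{N-1-j}(\Phi V_j-V_{j+1}).$$
Thus $u_N=e^{\eta\tau N}\|\Phi^N\|$ satisfies $u_N\le e^{\tau L\omega}+\epsilon\sum_{j<N}u_j$. By induction, $u_N\le e^{\tau L\omega}(1+\epsilon)^N$. Since $L\omega\le(m-1)M$, this is the required bound.

Uniformity follows because $M(\alpha)$ and the condition number of $P(\alpha)$ are bounded on $\mathcal A$. ∎

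**Remark 8 (Using the certificate).** Every $c\in\mathcal D$ gives a valid bound, and $c$ may depend on $\alpha$. Minimizing $C$ is a linear program, and minimizing $H$ is a convex program. For $c=0$ we have $T=\mathbb I$, so the one-step estimate of [1] is recovered without a prefactor. All bounds remain valid if the norms, $\nu$ and $\gamma$ are replaced by upper bounds.

## IV. Optimality of the Certificate

### A. The order of the optimal period

Every system satisfies $K\le2\sum_{i<k}\|B_i\|\|B_k\|\le M^2$, so we consider data in this range.

**Theorem 9 (Optimal period).** *Let $0<\eta\le M/6$ and $0<K\le M^2$. Put*
$$\theta=\sqrt{\eta M/K},\qquad \tau_0=\min\Big\{\frac\eta{\mathcal C},\ \frac{\log(1+\theta)}M\Big\},$$
*with $\eta/0=\infty$. Then $\hat\kappa<1$ for $0<\tau\le\tau_0/m$, and*
$$\tau_0/m\le\tau_{\rm opt}(\eta,M,\mathbf K)\le144\,m^5\,\tau_0 .$$

*Proof.* *Lower bound.* Choose $c\in\mathcal D$ with $C(c)=\mathcal C$. Then $H(c)\le3K/4$ and $M_c\le mM$. For $0<\tau\le\tau_0/m$ and $x=\tau M$, we have $e^{mx}-1\le\theta$, and hence $x(1+x)<\theta/2$. Using $K=\eta M/\theta^2$ and $\mathcal C\le K/2$,
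$$\frac{\kappa_1(c)-e^{-\eta\tau}}{1-e^{-\eta\tau}}\le(1+\eta\tau)\frac\tau\eta\Big(\mathcal C+\frac34K\theta\Big)\le\frac{\tau\mathcal C}\eta+\frac{x^2}{2\theta^2}+\frac{3x(1+x)}{4\theta}<\frac12+\frac18+\frac38 .$$
Therefore $\kappa_1(c)<1$.

*Upper bound from an edge.* Let $K'=\max K_{ik}\ge2K/m^2$. On the corresponding two modes, place the pair of Lemma 2 with $r=M/3$ and $\epsilon=K'/(12M)$. Set the other modes to zero. Then $s\le r/2$, and the system is admissible.

Convexity gives $\sinh(\tau s)\le(2s/r)\sinh(\tau r/2)$. Hence (5) holds once $\cosh(\tau r/2)\ge s/\epsilon$, that is, once $\sinh(\tau M/12)\ge\sqrt{3\eta M/K'}$. Since $\operatorname{arsinh}y\le\log(1+2y)$,
$$\tau_{\rm opt}\le\frac{12}M\log(1+3m\theta)\le36m\,\frac{\log(1+\theta)}M. \tag{10}$$

*Upper bound from a cycle.* We may assume $\mathcal C>0$, so $m\ge3$. Let $b=\sqrt{\mathcal C/m^3}$. If $\eta>b/(4m^2)$, then
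$$\frac{\log(1+\theta)}M\le\frac1{\sqrt K}\le\frac1{\sqrt{\mathcal C}}\le4m^{7/2}\frac\eta{\mathcal C},$$
and (10) finishes the proof. Assume from now on that $\eta\le b/(4m^2)$.

Decompose a circulation attaining $\mathcal C$ into at most $m^2/2$ flows around simple directed cycles, each following the direction of the circulation. Call a step of a cycle an ascent if it increases the mode index. A flow of size $\phi$ around a cycle with $\ell$ steps and $p$ ascents contributes $\phi(p-\ell/2)$ to $\mathcal C$. Hence some cycle $v_1\to\dots\to v_\ell\to v_1$, with $\ell\ge3$, has $p>\ell/2$ and all its edge weights at least $b^2$.

On $\mathbb R^\ell$, with indices modulo $\ell$, define
$$B_{v_j}=b\,e_{j+1}e_j^\top-\frac{b+\eta}\ell\,\mathbb I,$$
and set the other modes to zero. Then $\mu(S)=-\eta$ and $\sum_i\|B_i\|\le(m+1)b+\eta\le M$. Neighbors on the cycle have commutator norm $b^2$, and all other pairs commute. The system is therefore admissible.

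In $e^{\tau(b+\eta)}\Phi$, mode $v_j$ adds $\tau b$ times coordinate $j$ to coordinate $j+1$. Coordinate $j$ has already been updated exactly when $v_{j-1}<v_j$. Let $\iota_j\in\{0,1\}$ indicate this event. The eigenvector equations are then $(\lambda-1)x_{j+1}=\tau b\lambda^{\iota_j}x_j$. As in the theory of cyclic relaxation matrices [16], $\lambda>1$ is thus an eigenvalue if
$$(\lambda-1)^\ell=(\tau b)^\ell\lambda^p .$$
Take $\lambda=e^\xi$ with $\xi=4m\eta/b\le1/m$, and define $\tau$ by this equation. Then
$$\tau b=2\sinh(\xi/2)\,e^{-(p/\ell-1/2)\xi}\le\xi\,e^{\xi^2/24-\xi/(2m)}\le\xi\,e^{-\eta/b}.$$
It follows that $\tau(b+\eta)\le\xi$, so $\rho(\Phi)\ge1$. Hence $\tau_{\rm opt}\le\xi/b=4m^4\eta/\mathcal C$. Together with (10), this gives the claim. ∎

### B. Exact constants

To match the constants exactly, we compress transport operators to finite dimension. For a Lipschitz field $b:\mathbb R^m\to\mathbb R^m$, define
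$$F_{ik}=\partial_ib_k-\partial_kb_i,\qquad J(x)=\sum_k\int_0^1b_k(x+e_1+\dots+e_{k-1}+te_k)\,dt .$$

**Lemma 10 (Extremal fields).** *Let $K_{ik}>0$ for all $i<k$, and let $0<\delta<\frac12$. For each of the two properties below, there are a lattice $\Lambda\ni\mathbf 1$ and a Lipschitz $\Lambda$-periodic field $b$ with that property, such that $\sum_kb_k=0$ and $|F_{ik}|\le(1-\delta/2)K_{ik}$ almost everywhere.*

*(a) The field is constant in the direction $\mathbf 1$, and $\frac12\sum_{i<k}F_{ik}=(1-\delta)\mathcal C$ near the origin.*

*(b) $J(0)=(1-\delta)\mathcal H$.*

*Proof.* For (a), let $f$ attain $\mathcal C$ in Lemma 4 and start from $b_k^0=\frac12\sum_if_{ik}x_i$. The circulation property shows that $\sum_kb_k^0=0$ and that $b^0$ is constant along $\mathbf 1$. For this field, $F_{ik}=f_{ik}$.

For (b), let $f$ attain $\mathcal H$. For $i<k$, let $\varphi_{ik}$ be the $1$-periodic function given on $[0,1]$ by
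$$\varphi_{ik}(t)=\min\{(K_{ik}-f_{ik})t,\ (K_{ik}+f_{ik})(1-t)\}.$$
Its integral over $[0,1]$ is $(K_{ik}^2-f_{ik}^2)/(4K_{ik})$. Start from
$$b_k^0=\frac12\sum_if_{ik}x_i+\sum_{i<k}\varphi_{ik}(x_k)-\sum_{l>k}\varphi_{kl}(x_l).$$
Then $\sum_kb_k^0=0$ and $b^0(x+\mathbf 1)=b^0(x)$. For this field, $F_{ik}=f_{ik}+\varphi_{ik}'(x_k)=\pm K_{ik}$, and
$$J(0)=\sum_{i<k}\Big(\frac{f_{ik}}2+\int_0^1\varphi_{ik}\Big)=\mathcal H .$$

In both cases $|b^0(x)|=O(1+d(x))$, where $d(x)$ is the distance from $x$ to $\mathbb R\mathbf 1$. For $\beta>0$, put
$$\chi=\min\{1,(1-\beta\log(d/m))_+\},\qquad b=(1-\delta)\chi b^0 .$$
The cutoff equals one where $d\le m$, a region containing the path in $J(0)$. Elsewhere $|\nabla\chi|\le\beta/d$. Thus $|F_{ik}|\le(1-\delta)K_{ik}+O(\beta)$ uniformly, which gives the required bound for small $\beta$.

The field $b$ is supported in a cylinder around $\mathbb R\mathbf 1$. Sum its translates over a lattice $\Lambda_0$ of $\mathbf 1^\perp$, chosen so coarse that their supports are disjoint. Take $\Lambda=\Lambda_0+\mathbb Z\mathbf 1$. ∎

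**Theorem 11 (Optimal leading constants).** *Let $K_{ik}>0$ for all $i<k$.*

*(a) If $m\ge3$, then $\liminf_{\eta\to0}\tau_{\rm opt}/\eta\ge1/\mathcal C$ for every $M>0$, and*
$$\lim_{M\to\infty}\ \limsup_{\eta\to0}\ \frac{\tau_{\rm opt}(\eta,M,\mathbf K)}\eta=\frac1{\mathcal C}.$$

*(b) For every $m\ge2$ and $\nu>0$,*
$$\lim_{\eta\to0}\frac{\tau^\mu_{\rm opt}(\eta,\nu,\mathbf K)}\eta=\frac1{\mathcal H}.$$

*The certificate of Theorem 7 attains both constants.*

*Proof.* Fix $0<\delta<\frac12$, and take delays minimizing $C$ and $H$, respectively. For $\tau=O(\eta)$,
$$\kappa_1\le1-\eta\tau+\tau^2(\mathcal C+O(\eta)),\qquad \kappa_2\le1-\eta\tau+\tau^2(\mathcal H+O(\eta)).$$
The implied constants depend only on the fixed data. For small $\eta$, all periods up to $(1-\delta)\eta/\mathcal C$, respectively $(1-\delta)\eta/\mathcal H$, are therefore certified. This proves the lower bounds.

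For the upper bounds, take the corresponding field from Lemma 10. Let $\mathcal V_R$ be the space of real trigonometric polynomials on $\mathbb R^m/\Lambda$ with frequencies of length at most $R$, with the $L^2$ inner product. In case (a), keep only the polynomials that are constant along $\mathbf 1$.

The operators $D_i=-\partial_i$ on $\mathcal V_R$ are skew-symmetric and commute. For a bounded periodic function $u$, let $\hat u$ denote multiplication by $u$ followed by orthogonal projection onto $\mathcal V_R$. Then $\hat u$ is symmetric and $\|\hat u\|\le\|u\|_\infty$. The projection commutes with translations, so
$$[D_k,\hat b_i]+[\hat b_k,D_i]=\hat F_{ik},\qquad e^{-tD_i}\,\hat u\,e^{tD_i}=\widehat{u(\cdot+te_i)} . \tag{11}$$
By density of trigonometric polynomials, $\lambda_{\max}(\hat u)\to\operatorname{ess\,sup}u$ as $R\to\infty$. In case (a), this applies to functions $u$ that are constant along $\mathbf 1$.

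For $\epsilon>0$, put
$$X_i=\epsilon^{-1}D_i+\epsilon\hat b_i,\qquad B_i=X_i-(\eta/m)\mathbb I .$$
Since $\sum_ib_i=0$, we have $\mu(S)=-\eta$. By (11),
$$[B_k,B_i]=\hat F_{ik}+\epsilon^2[\hat b_k,\hat b_i].$$
For fixed $R$ and small $\epsilon$, this has norm at most $K_{ik}$.

(a) Fix $R$ so that $\lambda_{\max}(\frac12\sum_{i<k}\hat F_{ik})>(1-2\delta)\mathcal C$. Then fix $\epsilon$ so small that the commutator bounds hold and $\Omega=\frac12\sum_{i<k}[X_k,X_i]$ has an eigenvalue with real part greater than $(1-2\delta)\mathcal C$. Here $\sum_iX_i=0$, and therefore
$$\Phi=e^{-\eta\tau}\big(\mathbb I+\tau^2\Omega+O(\tau^3)\big).$$
At $\tau=\eta/((1-2\delta)\mathcal C)$, we get $\rho(\Phi)>1$ for all small $\eta$. These systems are admissible for every $M\ge1+\sum_i\|X_i\|$. Letting $\delta\to0$ proves (a).

(b) The function $J$ is continuous, so we may fix $R$ with $\lambda_{\max}(\hat J)>(1-2\delta)\mathcal H$. Take $\epsilon=\tau=\eta/((1-2\delta)\mathcal H)$. Then $\sum_i\mu(B_i)\le\tau\sum_i\|b_i\|_\infty\le\nu$ for small $\eta$, so the system is admissible. Duhamel's formula gives
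$$e^{\tau X_k}=e^{D_k+\tau^2\hat b_k}=e^{D_k}\Big(\mathbb I+\tau^2\int_0^1e^{-tD_k}\hat b_ke^{tD_k}\,dt+O(\tau^4)\Big).$$
Since $\mathbf 1\in\Lambda$, we have $e^{D_1+\dots+D_m}=\mathbb I$. Multiplying the factors and using (11), we obtain
$$\Phi=e^{-\eta\tau}\big(\mathbb I+\tau^2\hat J+O(\tau^4)\big).$$
Hence $\rho(\Phi)>1$ for all small $\eta$. Letting $\delta\to0$ proves (b). ∎

## V. Numerical Example

### A. Three-mode family

On $\mathbb R^3$, take
$$A_1=4e_1e_2^\top-\eta\mathbb I,\qquad A_2=-4e_2e_1^\top-\eta\mathbb I,\qquad A_3=1.6e_1e_2^\top-\eta\mathbb I,$$
with duty set $\alpha_i\ge0.1$. For $\eta=1$, this is the example of [1] with its coupling parameter set to zero.

Let $a=4\alpha_1+1.6\alpha_3$, $b=4\alpha_2$ and $P=\operatorname{diag}(b,a,1)$. Put $w=\sqrt{ab}$ and $\vartheta=4\alpha_1/a$. In $P$-orthonormal coordinates, the off-diagonal parts of $B_1,B_2,B_3$ are
$$\vartheta w\,e_1e_2^\top,\qquad -w\,e_2e_1^\top,\qquad (1-\vartheta)w\,e_1e_2^\top .$$
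Thus (1) holds, $K_{13}=0$ and $K=w^2$. Also $w\le(a+b)/2\le1.88$, with equality at $\alpha=(0.43,0.47,0.1)$.

### B. Results

The delays $c=(0,\frac12,1)$ give $C(c)=0$, $H(c)=w^2/4$ and $M_c\le5w+3\eta$. Hence, on the whole duty set,
$$\hat\kappa^*(\tau)\le e^{-\eta\tau}+0.884\,\tau^2\big(e^{(9.4+3\eta)\tau}-1\big).$$
The table compares the resulting periods with the limit $2\eta/K$ of (2) and (3) in the same metric.

| $\eta$ | Upper limit of (2) and (3) | Certified by Theorem 7 |
|---|---|---|
| $10^{-3}$ | $5.7\times10^{-4}$ | $10^{-2}$ |
| $10^{-5}$ | $5.7\times10^{-6}$ | $10^{-3}$ |

For $\eta=1$, choose the shifts in the definition of $\gamma$ so that the three modes have dampings $\vartheta/2$, $1/2$ and $(1-\vartheta)/2$. Then $\gamma\le(w-1)_+/2\le0.44$, so
$$\hat\kappa^*(\tau)\le e^{-\tau}+1.768\,\tau^2e^{0.44\tau}<1\qquad\text{for }0<\tau\le0.39 .$$
For comparison, [1] reports the certificate $0.1926$ on a finite duty grid, using an SDP metric, and the sampled Floquet threshold $1.33$.

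## VI. Conclusion and Future Work

For bounded modes, the worst first-order loss of stability under cyclic switching is a maximum circulation in the commutator graph. Under matrix-measure bounds, it is the value of a concave flow problem on the same graph. Both constants are attained by an explicit certificate that strengthens the theorem of [1] under the same hypothesis.

Optimality here is over all systems with the given data, so an individual system may tolerate longer periods. It remains to sharpen the dependence on $m$ in Theorem 9, and to find the exact constants of Theorem 11 in a fixed dimension or when some pairs of modes are required to commute.
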